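# Keeping Up Is Easier than Catching Up: Hysteresis in Learning Drifting Halfspaces with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

For drifting halfspaces with bounded label noise, the optimal excess error scales as $\Delta^{1/2}$ in the drift rate $\Delta$, while efficient learners appear limited to $\Delta^{1/3}$. Both rates are attained by retraining on a recent window. We ask whether older data can help, and show that they can remove the computational gap.

Under Gaussian marginals, the answer is governed by two thresholds on the mass of the minority class. A learner that has found the target can follow it under Massart noise, in $O(d)$ time per round and with the optimal excess error $O(\sqrt{d\Delta})$, while that mass exceeds $C\sqrt{d\Delta}$. Under random classification noise, it can find the target once the mass reaches $\tilde O((d\Delta)^{1/3})$. We prove statistical query (SQ) lower bounds, valid for arbitrarily long histories, that match both thresholds up to logarithmic factors. Between the thresholds, the achievable error depends on the remote past.

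For margin halfspaces, we give a distribution-free learner with the same behavior. On some trajectories it attains excess error $\tilde O(\Delta^{1/2})$, while every efficient SQ learner that discards the first $1/\Delta$ examples incurs $\Delta^{1/3}$.

## 1 Introduction

A classifier deployed on changing data has to be refreshed. Learning theory usually prescribes retraining from scratch on recent examples. In practice, one often updates the model already in use. This paper shows that, when running time matters, the second approach can have a better error exponent than any efficient SQ implementation of the first.

We use the classical drift model [HL94, Lon99], with label noise as in the work of Ma, Cao, J. Diakonikolas and I. Diakonikolas [MCDD26].

**Definition 1.1 (Drifting Halfspaces with Label Noise).** A *trajectory* is a sequence of distributions $D_1,D_2,\dots$ on $\mathbb R^d\times\{\pm1\}$ with $d_{TV}(D_t,D_{t+1})\le\Delta$. It has $\eta$-Massart noise if for each $t$ there is a target halfspace $h_t$ with
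$$\eta_t(x):=\Pr_{D_t}[y\ne h_t(x)\mid x]\le\eta<1/2.$$
If each $\eta_t$ is a constant function, the noise is random classification noise (RCN). In round $t$, the learner outputs a hypothesis and then receives an independent example from $D_t$. The *excess error* of $h$ is $\Pr_{D_t}[h(x)\ne y]-\Pr_{D_t}[h_t(x)\ne y]$.

By [MCDD26], empirical risk minimization (ERM) has excess error $\tilde O(\sqrt{d\Delta})$. For $\gamma$-margin halfspaces, that paper gives an efficient learner with error $\eta+\tilde O(\Delta^{1/3}/\gamma)$, and low-degree evidence that the exponent $1/3$ cannot be improved.

Both of their learners restart in every epoch. In their hard instance, only the last few rounds carry information. This suggests a question that does not seem to have been asked.

> *Can an efficient learner benefit from data too old to be statistically useful? Is the exponent $1/3$ the cost of following the target, or only of finding it?*

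### 1.1 Our Results

Let $\mathrm{dis}_t(h)=\Pr_{D_t}[h(x)\ne h_t(x)]$, and let $p_t=\min_{\sigma=\pm1}\Pr_{D_t}[h_t(x)=\sigma]$ be the *minority mass*. A trajectory is *Gaussian* if every $x$-marginal is $N(0,I_d)$. Its targets may have arbitrary thresholds. We treat $\eta$ as a constant and write $L=4\ln(1/\Delta)$.

**Theorem 1.1 (Keeping Up).** There is an algorithm using $O(d)$ arithmetic operations per round with the following guarantee. Consider a Gaussian trajectory with $\eta$-Massart noise such that $p_t\ge C\sqrt{d\Delta}$ for all $t\le T$, where $T\le e^d$. Suppose the algorithm is given a halfspace $h$ with $\mathrm{dis}_1(h)\le cp_1$. Then, with probability $1-e^{-d}$, its excess error is $O(\sqrt{d\Delta})$ in every round $t$ with $CL\sqrt{d/\Delta}\le t\le T$.

This rate is optimal up to a constant factor (Proposition 2.1). Without the initial halfspace, SQ learners under Massart noise have complexity $d^{\Omega(\log(1/p_1))}$ even when $\Delta=0$ [DKKTZ22]. Under RCN, the learner can find the initial halfspace itself.

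**Theorem 1.2 (Catching Up).** There is an algorithm using $O(d)$ arithmetic operations per round, and no initial halfspace, such that on every Gaussian trajectory with RCN the following hold with probability $1-e^{-d}$. Let $W_1=\lceil d^{1/3}\Delta^{-2/3}\rceil$ and $W_1<t\le e^d$.

1. The excess error in round $t$ is $O((d\Delta)^{1/3}L)$.
2. It is $O(\sqrt{d\Delta})$ if there is an $s\le t-CLW_1$ such that $p_s\ge C(d\Delta)^{1/3}L$ and $p_u\ge C\sqrt{d\Delta}$ for all $u\in[s,t]$.

Both conditions in the second item are needed.

**Theorem 1.3 (Informal Version of Theorem 4.1).** For Gaussian trajectories with RCN, efficient SQ learners incur excess error $\tilde\Omega((d\Delta)^{1/3})$, however long the history, in each of two situations:

1. The minority mass stays a polylogarithmic factor below $(d\Delta)^{1/3}$.
2. The initial target is known and balanced, but the minority mass once dips a polylogarithmic factor below $\sqrt{d\Delta}$.

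The optimal rate thus switches on when $p_t$ rises above $\tilde\Theta((d\Delta)^{1/3})$, and switches off only when $p_t$ falls below $\tilde\Theta(\sqrt{d\Delta})$. This is the hysteresis of the title.

The effect is not special to Gaussians. Theorem 3.5 gives a learner for margin halfspaces with arbitrary drifting marginals and RCN of known rate. It always matches the bound $\tilde O(\Delta^{1/3}/\gamma)$ of [MCDD26], and it uses its past to do better when possible. In both settings, no window is long enough.

**Corollary 1.4 (Forgetting Changes the Exponent).** Let $\Delta$ be sufficiently small and $2/\Delta\le T\le e^{L^2}$. In each row below there is a family of trajectories with $(1/3)$-RCN having the stated excess errors in round $T$, with probability $9/10$.

| Setting | Our efficient learner, run from round 1 | Any SQ learner that ignores the first $1/\Delta$ rounds and makes at most $e^{L^2}/20$ queries |
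|---|---|---|
| Gaussian, $L^6\le d\le\Delta^{-0.9}$ | $O(\sqrt{d\Delta})$ | $\tilde\Omega((d\Delta)^{1/3})$ |
| Margin, with $d,1/\gamma=\mathrm{polylog}(1/\Delta)$ | $\tilde O(\sqrt\Delta)$ | at least $\Delta^{1/3}$ |

### 1.2 Related Work

**Learning under Drift.** Efficient noise-free tracking of homogeneous halfspaces on the sphere was studied in [CEMV10, HKY15], the latter attaining $\tilde O(\sqrt{d\Delta})$. There $p_t=1/2$, so neither threshold appears. The lower bound of [MCDD26] is $d^{1/6}\Delta^{1/3}$ on the hypercube, against low-degree tests. Ours is for SQ algorithms. It has the tight power of $d$, and it holds when every round is informative.

**Biased Halfspaces with Noise.** The closest earlier work is the static result of [DDKWZ23]. For Gaussian halfspaces with minority mass $p$ and RCN, it gives an efficient learner using $\tilde O(d/\epsilon+d/p^2)$ samples, and an SQ lower bound of roughly $\sqrt d/p^2$. We take from it the combination of Chow-vector initialization and gradient steps in a band; see also [ABL17]. Our local step also handles Massart noise, drift and a moving threshold, and it loses no logarithmic factor. See [DKKTZ22, MMV26] for other static results on biased halfspaces. Our margin learner combines disagreement regions [CAL94, Han14] with a noise-corrected Perceptron [Byl94].

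**Statistical Query Hardness.** The SQ model is due to [Kea98], and the oracle we use to [FGRVX17]. Hidden-direction instances come from [DKS17], and the use of moments over a random direction from [DKRS23].

**Hysteresis Elsewhere.** Phase-locked loops have different ranges for acquiring and holding a signal [Gar05], and we borrow the word "lock" from them. In spatial coupling [KRU11], a seed lets an efficient decoder reach the threshold of optimal decoding. Time plays a similar role here.

### 1.3 Notation

Put $\beta=1-2\eta$ and $D_0=D_1$. The letters $c,C$ denote sufficiently small and sufficiently large constants that depend only on $\eta$ and may change between occurrences. Tildes hide powers of $L$.

We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\tau(\theta)=1+|\theta|$. For $w=(v,\theta)\in\mathbb S^{d-1}\times\mathbb R$, let $h_w(x)=\mathrm{sign}(v\cdot x-\theta)$. A Gaussian trajectory has target parameters $w_t=(v_t,\theta_t)$. With $\bar y_t(x)=\mathbf E_{D_t}[y\mid x]$, it satisfies
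$$\beta\Pr[h_s\ne h_t]\le\tfrac12\mathbf E|\bar y_s-\bar y_t|\le|s-t|\Delta.\tag{1}$$
The excess error of $h$ lies between $\beta\,\mathrm{dis}_t(h)$ and $\mathrm{dis}_t(h)$.

## 2 The Information-Theoretic Baseline

The ERM learner of [MCDD26, Theorem 2.1] attains $\tilde O(\sqrt{d\Delta})$ from the last $\tilde O(\sqrt{d/\Delta})$ examples. In the minimax sense, older data cannot improve this by more than logarithmic factors.

**Proposition 2.1 (Statistical Lower Bound).** Let $C\le d\le1/\Delta$ and $T\ge\sqrt{d/\Delta}$. For every learner, even one given $h_1$, there is a Gaussian trajectory with $(1/3)$-RCN and $p_t\equiv1/2$ on which its excess error in round $T$ is $\Omega(\sqrt{d\Delta})$ with probability at least $1/2$.

The proof is a standard Fano argument (Appendix B). The advantage in Corollary 1.4 is therefore computational.

## 3 Efficiently Following a Drifting Halfspace

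Fix a confidence parameter $\Lambda\ge d$. We take $\Lambda=d$ unless stated otherwise. We may assume $\Lambda\Delta\le c$, since otherwise our guarantees are trivial. For a large constant $K$, set
$$\kappa=\frac\beta{100},\quad\lambda=\frac\beta{20},\quad\zeta=\frac{\beta^2}{400},\quad W=\big\lceil\sqrt{\Lambda/\Delta}\big\rceil,\quad\epsilon=K\sqrt{\Lambda\Delta}.$$

The learner maintains a halfspace $w=(v,\theta)$ and a radius $r$. We call $(w,r)$ a *lock at time $t$* if
$$\|w-w_t\|\le r\qquad\text{and}\qquad\frac{\epsilon}{\varphi(\theta)}\le r\le\frac{2\kappa}{\tau(\theta)}.$$
The lower bound on $r$ ensures that a band of width about $r$ receives enough examples. The upper bound ensures that the Gaussian density is nearly constant at scale $r$. The two are compatible when the minority mass is at least a constant times $\epsilon$.

> **Algorithm 1: Track$(w,r)$**
>
> 1. Let $B=\{x:|v\cdot x-\theta|\le\kappa r\}$, let $\mu$ be its Gaussian measure, and let $\xi(x)=(x-(v\cdot x)v,\,-1)$.
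> 2. Predict with $h_w$ for $W$ rounds. From their examples, compute $\hat G=\frac1{W\mu}\sum_i y_i\,\xi(x_i)\mathbb 1_B(x_i)$.
> 3. Set $(\tilde v,\theta')=w+\lambda r\hat G$, $\;w'=(\tilde v/\|\tilde v\|,\theta')$, and $r'=\max\{(1-\zeta)r,\ \epsilon/\varphi(\theta')\}$.
> 4. If $r'\tau(\theta')>2\kappa$, report "lost". Otherwise start a new epoch with $(w',r')$.

We use the following estimates, proved in Appendix C.1.

**Fact 3.1 (Gaussian Geometry).**

(a) $\varphi(\theta)/\tau(\theta)\le\Phi(-|\theta|)\le2\varphi(\theta)/\tau(\theta)$. Changing $\theta$ by at most $1/\tau(\theta)$ changes $\varphi$ by a factor of at most $e$, and $\tau$ by a factor of at most $2$.

(b) Rotating $v$ by an angle $\alpha$ changes $h_{(v,\theta)}$ on a set of measure at most $(\alpha/\pi)e^{-\theta^2/2}$.

(c) If $R=\|w-w'\|$, then $\Pr[h_w\ne h_{w'}]=\Omega(\varphi(\theta)\min\{R,1/\tau(\theta)\})$. If $R\le1/\tau(\theta)$, this probability is also $O(\varphi(\theta)R)$.

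The main lemma says that one epoch gains more than the drift takes away.

**Lemma 3.2 (Contraction).** If $(w,r)$ is a lock at time $t$, then with probability at least $1-e^{-2\Lambda}$,
$$\|w'-w_{t+W}\|\le(1-\zeta)r\qquad\text{and}\qquad|\theta'-\theta|\le2\lambda r.$$

Inside $B$, the target is nearly $\mathrm{sign}((w_t-w)\cdot\xi)$. Hence $\mathbf E[y\xi\mid B]$ points toward $w_t$ for every Massart noise function. The band receives $\Omega(K\Lambda)$ examples per epoch, and the drift affects only an $O(1/K)$ fraction of its mass. The full proof is in Appendix C.2.

**Lemma 3.3 (Holding the Lock).** On the event of Lemma 3.2:

1. $\mathrm{dis}_s(h_w)=O(r\varphi(\theta))$ for $t\le s\le t+W$.
2. $r'\varphi(\theta')\le\max\{e^{-\zeta/5}r\varphi(\theta),\ \epsilon\}$.
3. Either $(w',r')$ is a lock at time $t+W$, or the algorithm reports "lost" and $p_{t+W}=O(\epsilon)$.

*Proof.* Item 1 follows from Fact 3.1(c), (1) and $W\Delta\le\epsilon\le r\varphi(\theta)$.

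We have $\tau(\theta)|\theta'-\theta|\le4\lambda\kappa=0.8\zeta$. So both $\varphi(\theta')/\varphi(\theta)$ and $\tau(\theta')/\tau(\theta)$ are at most $e^{0.8\zeta}$. This gives item 2, and also $(1-\zeta)r\tau(\theta')\le2\kappa$.

Thus "lost" is reported only if $\varphi(\theta')/\tau(\theta')<\epsilon/(2\kappa)$. Since $|\theta'-\theta_{t+W}|\le1/\tau(\theta')$, Fact 3.1(a) then gives $p_{t+W}=O(\epsilon)$. If "lost" is not reported, all the conditions for a lock hold. ∎

*Proof of Theorem 1.1.* Let $h_w$ be the given halfspace. Facts 3.1(a) and (c), applied at $w_1$, give $\|w-w_1\|\le\kappa/\tau(\theta_1)$ when $c$ is small. Take $r=2\kappa/\tau(\theta)$. Then $\|w-w_1\|\le r$, and $r\varphi(\theta)=\Omega(p_1)$ exceeds $\epsilon$. So $(w,r)$ is a lock.

By a union bound, Lemma 3.2 holds in all epochs with probability $1-e^{-d}$. By Lemma 3.3, the lock is never lost and $r\varphi(\theta)$ reaches $\epsilon$ within $O(L)$ epochs. From then on the excess error is $O(\epsilon)$. ∎

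**Acquiring a Lock under RCN.** Under RCN, with $b_t=1-2\eta_t$,
$$\mathbf E_{D_t}[yx]=2b_t\varphi(\theta_t)v_t,\qquad\mathbf E_{D_t}[y]=b_t(1-2\Phi(\theta_t)).\tag{2}$$
Let $\psi(\theta)=(\Phi(\theta)-\frac12)/\varphi(\theta)$, an increasing bijection of $\mathbb R$. Let $\chi=C(\Lambda\Delta)^{1/3}\sqrt L$, and choose large constants $K_1\ll K_2$.

> **Algorithm 2: AcquireAndTrack**
>
> 1. Keep the current hypothesis for $W_1=\lceil\Lambda^{1/3}\Delta^{-2/3}\rceil$ rounds. Let $\hat c$ and $\hat c_0$ be the averages of $yx$ and $y$ over these rounds.
> 2. If $\|\hat c\|<K_2\chi\sqrt L$, switch to the constant hypothesis $\mathrm{sign}(\hat c_0)$ and return to step 1.
> 3. Otherwise set $v=\hat c/\|\hat c\|$, $\theta=\psi^{-1}(-\hat c_0/\|\hat c\|)$ and $r=K_1\chi/\varphi(\theta)$. Run Track until it reports "lost", then return to step 1.

Appendix C.3 shows that this algorithm proves Theorem 1.2.

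**The Steady State under Massart Noise.** Classical tracking guarantees [HL94] concern all sufficiently large $t$. In that sense, a lower bound on the minority mass removes the gap with no initial halfspace at all. The learner guesses at random, and it loses the lock much less often than it guesses correctly (Appendix C.4).

**Theorem 3.4 (Eventual Optimality).** There is an algorithm using $O(d)$ arithmetic operations per round such that, on every Gaussian trajectory with $\eta$-Massart noise and $\inf_tp_t\ge C\sqrt{dL\Delta}$, its excess error in each round $t\ge\Delta^{-Cd}$ is $O(\sqrt{dL\Delta})$ with probability at least $9/10$.

**Distribution-Free Tracking with a Margin.** Now let the marginals be arbitrary distributions on $\mathbb S^{d-1}$. Let $h_t(x)=\mathrm{sign}(w_t\cdot x)$, where $\|w_t\|=1$ and $|w_t\cdot x|\ge\gamma$ almost surely under $D_t$. Assume RCN of a known rate $\eta$. Define the *contested mass*
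$$M_t(r)=\Pr_{x\sim D_t}\big[\text{some homogeneous halfspace }h\text{ with }\mathrm{dis}_t(h)\le r\text{ has }h(x)\ne h_t(x)\big].$$

**Theorem 3.5 (Margin Halfspaces).** Let $\ell=\ln(eT/\Delta)$ and assume $\ell\Delta\le\gamma^2$. There are a constant $C_0\ge1$ and an algorithm running in $\mathrm{poly}(d,1/\gamma,1/\Delta)$ time per round with the following guarantee. It computes times $0=t_0<t_1<\cdots$ and numbers $\epsilon_0=1,\epsilon_1,\dots$. With probability at least $9/10$, whenever $t_j<T$,
$$\epsilon_{j+1}\le\frac{C_0}\gamma\Big(\ell\Delta\cdot\max\big\{M_{t_j}(C_0\epsilon_j/\gamma),\sqrt{\ell\Delta}\big\}\Big)^{1/3},\qquad t_{j+1}-t_j\le\frac{\epsilon_{j+1}}\Delta,\tag{3}$$
and the excess error in the rounds $(t_j,t_{j+1}]$ is at most $\epsilon_j+\epsilon_{j+1}$.

The algorithm is improper and does not need to know $M_t$. Since $M_t\le1$, we always have $\epsilon_j\le C_0(\ell\Delta)^{1/3}/\gamma$ for $j\ge1$. The recursion (3) is monotone and may have several fixed points. A learner that has reached a low one can stay there, even when a learner starting from $\epsilon_0=1$ cannot reach it. The proof is in Appendix C.5.

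## 4 Statistical Query Hardness

The reduction of [MCDD26] tests a trajectory against pure noise. For a long, informative history this is the wrong test, because weak evidence from many windows can reveal that a target exists without locating it. We therefore bound prediction error directly, in a model that allows the adaptivity that tracking needs.

**Definition 4.1 (SQ Access to a Trajectory).** A query is a sequence $f=(f_1,\dots,f_T)$ of $[0,1]$-valued functions of $(x,y)$. Let $N_f=\sum_t\mathbf E_{D_t}f_t$. The oracle returns $N_f$ up to an adversarial additive error of
$$\max\Big\{1,\sqrt{N_f(1-N_f/T)}\Big\}.$$
The learner makes adaptive queries and then outputs a hypothesis for round $T$.

This is the oracle $\mathrm{VSTAT}(T)$ of [FGRVX17], applied to time-stamped examples. Algorithms 1 and 2 fit this model with $\Lambda=CdL$: truncate each coordinate of their statistics at $C\sqrt L$, and query its positive and negative parts.

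**Hardness Construction.** Let $\Delta$ be sufficiently small, let $d\Delta\le c$, and let $Q$ be an even integer with $4\le Q\le cd/L^3$. Put
$$p_{\rm low}=\frac cL\Big(\frac{d\Delta}Q\Big)^{1/2},\qquad p_{\rm high}=\frac cL\Big(\frac{d\Delta}Q\Big)^{1/3}.$$
Then $\Delta\le p_{\rm low}\le p_{\rm high}$. Fix $p\in[p_{\rm low},p_{\rm high}]$.

Let $u_1,u_2,\dots$ be independent uniform unit vectors in $V=e_1^\perp\cong\mathbb R^{d-1}$. We say that the direction *wanders* if it moves from each $u_k$ to $u_{k+1}$ along the geodesic, at constant speed, in $m=\lceil Cp\sqrt L/\Delta\rceil$ rounds. By rotation invariance, the direction in each such round is uniform on the unit sphere of $V$.

**Definition 4.2 (Hard Instances).** All three instances have $(1/3)$-RCN.

1. **Cold.** The marginal is Gaussian, the positive class has mass $p$, and the direction wanders.

2. **Dip.** The marginal is Gaussian and $w_1=(e_1,0)$. The positive mass falls to $p_{\rm low}$ at rate $\Delta$. The direction then turns from $e_1$ to $u_1$ along the geodesic in $m'=\lceil Cp_{\rm low}\sqrt L/\Delta\rceil$ rounds. The mass then rises to $p$ at rate $\Delta$, and finally the direction wanders.

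3. **Margin.** The direction $v$ wanders. Let $\theta=2+\sqrt{2\ln(1/\Delta)}$, $g=1/(10\sqrt d)$ and $0<a\le pg$. Choose an interval $I$ and a clean label from the table below. Draw a standard Gaussian $x\in V$ conditioned on $v\cdot x\in I$. If $\|x\|^2>2d$, replace $x$ by $0$ and the clean label by $-1$. The learner sees the point $(x,1)/\|(x,1)\|$.

| Part | Interval $I$ | Probability | Clean label |
|---|---|---|---|
| bulk | $(-\infty,\theta-2]$ | $1-p-a$ | $-1$ |
| lower anchor | $[\theta-2g,\theta-g]$ | $a/2$ | $-1$ |
| upper anchor | $[\theta+g,\theta+2g]$ | $a/2$ | $+1$ |
| cluster | $[\theta+2,\infty)$ | $p$ | $+1$ |

In the third instance, the anchors pin down the boundary for a learner that knows where to look. The much heavier cluster is what every other learner misclassifies.

**Theorem 4.1 (SQ Lower Bound).** Consider any of the three instances and any horizon $T$, with $T\ge1/\Delta$ for Dip. There is a valid oracle for which every SQ learner making at most $e^Q/20$ queries has excess error at least $p/6$ in round $T$, with probability at least $9/10$ over the trajectory and the learner's coins.

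For Cold and Margin, this says that the learner cannot beat the constant classifier by more than a constant factor. Taking $p=p_{\rm high}$ and $Q\approx L^2$ gives Theorem 1.3 for $d\ge L^6$. We use two lemmas, proved in Appendix D.

**Lemma 4.2 (Validity).** Each instance has drift at most $\Delta$, and Dip starts wandering before round $1/\Delta$. The Margin instance has margin $\gamma=c/(d\sqrt L)$. For every $0<a\le1/4$, its distributions satisfy $M_t(a/10)\le a$.

**Lemma 4.3 (Moments over a Random Direction).** Let $u$ be uniform on the unit sphere of $V$, let $x$ be standard Gaussian, let $F$ be square integrable, and let $q\le Q$ be even. Norms $\|\cdot\|_q$ are taken over $u$, and $\|F\|$ is the Gaussian $L^2$ norm.

(a) If $I\subseteq\mathbb R$ has Gaussian measure $\nu\ge e^{-L}$, then
$$\big\|\mathbf E_x[F(x)(\mathbb 1_I(u\cdot x)-\nu)]\big\|_q\le C\nu L\sqrt{q/d}\,\|F\|.$$

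(b) Fix $\alpha$ and $\theta$, and let $\nu=\Phi(-\theta)$. There is a constant $z_0$ such that
$$\big\|\mathbf E_x[F(x)\mathbb 1\{(\cos\alpha\,e_1+\sin\alpha\,u)\cdot x\ge\theta\}]-z_0\big\|_q\le C\sqrt{\nu q/d}\,\|F\|.$$

The two parts produce the two thresholds. With no knowledge of the direction, one round carries a signal of about $\nu/\sqrt d$. With a known reference direction, it can carry $\sqrt{\nu/d}$. In both cases the signal adds up coherently for only about $\nu/\Delta$ rounds.

*Proof of Theorem 4.1.* The oracle answers each query with the mean of $N_f$ over the random trajectory, whenever that answer is valid. We first show that, for a fixed query, it is valid with probability at least $1-e^{-Q}$.

*One round.* Let $(x,\sigma)$ be the point and clean label before any replacement. Let $\pi_\pm$ be the probabilities of $\sigma=\pm1$. In a round whose direction is uniform, Lemma 4.3(a) gives, for any functions $F_\pm$,
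$$\Big\|\mathbf E[F_\sigma(x)]-\sum_\pm\pi_\pm\mathbf E_{N(0,I)}F_\pm\Big\|_q\le CpL\sqrt{q/d}\,\max_\pm\|F_\pm\|.\tag{4}$$
For a Gaussian instance, apply the lemma to $F_+-F_-$. For Margin, apply it to the two anchors, the cluster and the complement of the bulk. Each of these sets has Gaussian measure at least $\Delta^4=e^{-L}$, and the last has measure at most $\Delta\le p$.

Fix a query. Let $\mu_t$ be the mean of $\mathbf E_{D_t}f_t$ over trajectories, and let $S=\sum_t\mu_t$. Replacing $f$ by $1-f$ if necessary, assume $S\le T/2$.

Take $F_\sigma(x)=\mathbf E[f_t\mid x,\sigma]$. Because of the label noise, $F_+$ and $F_-$ are within a factor $2$ of each other. The density of $x$, averaged over trajectories, is at least $1/4$ of the Gaussian density. (For Margin, the relative density is at least $1/2$ whenever $v\cdot x\le0$.) Hence
$$\|F_\pm\|^2\le\mathbf E_{N(0,I)}F_\pm\le8\mu_t.$$

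*One block.* Group the rounds into blocks, one for each wandering geodesic. For Dip, add one block for the turn and one for the rise. Its initial descent is deterministic and contributes no deviation. For a block $J$, let
$$Y_J=\sum_{t\in J}(\mathbf E_{D_t}f_t-\mu_t),\qquad S_J=\sum_{t\in J}\mu_t.$$
Centering at the mean costs at most a factor $2$. By (4) and Cauchy–Schwarz, every block except the turn satisfies
$$\|Y_J\|_q\le CpL\sqrt{mqS_J/d}.$$
For the turn, Lemma 4.3(b) gives
$$\|Y_J\|_q\le C\sqrt{p_{\rm low}m'qS_J/d}.$$
By the choice of $p_{\rm low}$ and $p_{\rm high}$, both bounds are at most $c'\sqrt{qS_J/Q}$, where $c'$ can be made an arbitrarily small constant.

*The whole history.* The even-numbered wandering blocks are independent, and so are the odd-numbered ones. Apply Fact A.3 to these two families and add the at most two remaining blocks. This gives
$$\|N_f-S\|_Q\le Cc'\sqrt S\le\frac{\sqrt S}{4e},$$
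with no dependence on the number of blocks. By Markov's inequality, $|N_f-S|\le\sqrt S/4$ with probability at least $1-e^{-Q}$. If $S\le16$, this deviation is at most $1$. Otherwise it is at most $S/16$, which implies $N_f(1-N_f/T)\ge S/16$. In both cases $S$ is a valid answer.

*The output.* Fix the learner's coins. With probability at least $19/20$, all answers equal their means, so the output is a fixed hypothesis $h$.

Apply (4) in round $T$, with $F_\sigma(x)$ the indicator that $h$ misclassifies the clean example produced from $(x,\sigma)$. Whenever $x$ is not replaced, $F_+(x)+F_-(x)=1$. So the centering term in (4) is at least $0.9p$. At $q=Q$, the right side of (4) is at most $p/10$. Hence $\mathrm{dis}_T(h)\ge p/2$, except with probability at most $4^{-Q}$. The excess error equals $\mathrm{dis}_T(h)/3$. ∎

Corollary 1.4 follows by placing an easy prefix before Cold or Margin (Appendix D.3).

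## 5 Conclusion

For Gaussian halfspaces, the exponent $1/3$ is the cost of finding the target. Following it is no harder computationally than statistically, provided the minority class stays large enough to be resolved. The same separation occurs for margin halfspaces, so retraining on a window can be polynomially suboptimal among efficient learners.

Our hardness results hold in the SQ model, and they locate the thresholds only up to logarithmic factors. It would be interesting to derive the cold-start bound from a cryptographic assumption, and to extend Theorem 3.5 to Massart noise.

## References

- [ABL17] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.
- [Byl94] T. Bylander. Learning linear threshold functions in the presence of classification noise. *COLT*, 1994.
- [CAL94] D. Cohn, L. Atlas, R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.
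- [CEMV10] K. Crammer, E. Even-Dar, Y. Mansour, J. Wortman Vaughan. Regret minimization with concept drift. *COLT*, 2010.
- [DDKWZ23] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.
- [DKKTZ22] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. arXiv:2108.08767.
- [DKRS23] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*, 2023.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [FGRVX17] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
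- [Gar05] F. Gardner. *Phaselock Techniques*, 3rd ed., 2005.
- [GKL20] A. Grønlund, L. Kamma, K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.
- [Han14] S. Hanneke. Theory of disagreement-based active learning. *Found. Trends Mach. Learn.*, 2014.
- [HKY15] S. Hanneke, V. Kanade, L. Yang. Learning with a drifting target concept. arXiv:1505.05215.
- [HL94] D. Helmbold, P. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 1994.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- [KRU11] S. Kudekar, T. Richardson, R. Urbanke. Threshold saturation via spatial coupling. *IEEE Trans. Inf. Theory*, 2011.
- [Lon99] P. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.
- [MCDD26] M. Ma, G. Cao, J. Diakonikolas, I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. arXiv:2606.11149.
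- [MMV26] A. Mazumdar, P. Mukherjee, H. Vardhan. Rare-tail statistics for learning biased Gaussian halfspaces with label noise. arXiv:2611.24181.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*, 2014.

# Appendix

Appendix A collects standard tools. Appendices B, C and D contain the proofs deferred from Sections 2, 3 and 4.

## A Standard Tools

We use the Chernoff, Bernstein, Freedman and Fano inequalities in their usual forms, along with the following facts.

**Fact A.1 (Margin Bound [GKL20]).** With probability $1-\delta$ over $n$ i.i.d. labeled points in the unit ball, every $u$ with $\|u\|\le1$ satisfies
$$\Pr[y\,u\cdot x\le0]\le\frac2n\#\{i:y_i\,u\cdot x_i\le\gamma/2\}+O\Big(\frac{\gamma^{-2}\ln n+\ln(1/\delta)}n\Big).$$

**Fact A.2 (Hermite Expansion and Hypercontractivity [OD14]).** The orthonormal Hermite polynomials satisfy $\mathbf E[H_j(u\cdot x)H_k(u'\cdot x)]=\mathbb 1_{j=k}(u\cdot u')^j$ for unit vectors $u,u'$. If $I$ has Gaussian measure $\nu$ and $\mathbb 1_I=\sum_jc_jH_j$, then $\sum_jc_j^2\rho^j\le\nu^{2/(1+\rho)}$ for $\rho\in[0,1]$.

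**Fact A.3 (Sums with Sub-Gaussian Moments).** Let $Q$ be even. Let $Y_k$ be independent and centered, with $\|Y_k\|_q\le s_k\sqrt q$ for all even $q\le Q$. Then $\|\sum_kY_k\|_Q\le4\sqrt{Q\sum_ks_k^2}$.

*Proof.* By Jensen's inequality, we may replace $Y_k$ by $Y_k-Y_k'$, where $Y_k'$ is an independent copy. The odd moments of this difference vanish. Since $(q-1)!!\ge(q/e)^{q/2}$, its even moments up to order $Q$ are at most those of $N(0,16s_k^2)$. Expand the $Q$th power and compare term by term with the corresponding Gaussian sum. ∎

## B Omitted Proof from Section 2

*Proof of Proposition 2.1.* Take a set $U$ of $e^{\Omega(d)}$ unit vectors orthogonal to $e_1$, at pairwise distance at least $1$. Let $n=\lfloor c\sqrt{d/\Delta}\rfloor$. For $u\in U$, use threshold $0$ and
$$v_t=\cos\alpha_t\,e_1+\sin\alpha_t\,u,\qquad\alpha_t=\pi\Delta\max\{0,t-T+n\}.$$
The drift is at most $\Delta$.

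For two choices of $u$, the targets differ only in the last $n$ rounds, each time on mass at most $2n\Delta$. The KL divergence between the two histories is therefore $O(n^2\Delta)=O(c^2d)$. By Fano's inequality, a uniform $u\in U$ cannot be identified with probability above $1/2$.

The final targets disagree pairwise on mass at least $\sin(\alpha_T)/\pi=\Omega(\sqrt{d\Delta})$. A hypothesis whose disagreement with $h_T$ is less than half of this would identify $u$. ∎

## C Omitted Proofs from Section 3

### C.1 Proof of Fact 3.1

(a) The first claim is the standard bound on the Mills ratio. For $|s|\le1/\tau(\theta)$, we have $|\theta s|+s^2/2\le1$ and $|s|\le1$, which gives the second.

(b) Use polar coordinates in the plane of rotation. The label can change only at radius at least $|\theta|$, an event of probability $e^{-\theta^2/2}$. On each circle the positive set is an arc, and rotating it changes at most an $\alpha/\pi$ fraction of the circle.

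(c) The upper bound follows from (a) and (b). For the lower bound, write $\tau=\tau(\theta)$. First,
$$\Pr[h_w\ne h_{w'}]\ge|\Phi(\theta)-\Phi(\theta')|\ge\varphi(\theta)\min\{|\theta-\theta'|,1/\tau\}/e.$$

Next write $v'=\cos\alpha\,v+\sin\alpha\,u$, with $u$ a unit vector orthogonal to $v$. Put $s=v\cdot x-\theta$ and $z=u\cdot x$. Then $h_{w'}(x)=\mathrm{sign}(s\cos\alpha+z\sin\alpha+k)$ for a constant $k$. Let $b=\min\{\sin\alpha,1/\tau\}$ if $\alpha\le\pi/2$, and $b=1/\tau$ otherwise.

If $k\le0$, the halfspaces disagree on $\{0<s<b,\ z\le-1\}$. If $k>0$, they disagree on $\{-b<s<0,\ z\ge1\}$. Either event has probability $\Omega(\varphi(\theta)b)$, and $b=\Omega(\min\{\|v-v'\|,1/\tau\})$. Finally, one of $|\theta-\theta'|$ and $\|v-v'\|$ is at least $R/2$. ∎

### C.2 Proof of Lemma 3.2

Let $\delta=w_t-w$, $R=\|\delta\|\le r$ and $G=\mathbf E_{D_t}[y\xi\mid B]$.

*The population direction.* Write $x=(\theta+s)v+z$ with $z\perp v$. Then
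$$v_t\cdot x-\theta_t=\delta\cdot\xi+s-(\theta+s)\|v_t-v\|^2/2.$$
On $B$, the last two terms have total magnitude at most $\kappa r+\tau(\theta)r^2/2\le2\kappa r$. So $h_t(x)=\mathrm{sign}(\delta\cdot\xi)$ whenever $|\delta\cdot\xi|>2\kappa r$. Consequently, everywhere on $B$,
$$\bar y_t(x)\,\delta\cdot\xi\ge\beta|\delta\cdot\xi|-4\kappa r.$$

Given $B$, the variable $\delta\cdot\xi$ is normal with mean $\theta-\theta_t$ and standard deviation at least $\|v_t-v\|/\sqrt2$. Hence its mean absolute value is at least $R/3$. Also, $\mathbf E[(e\cdot\xi)^2\mid B]\le1$ for every unit vector $e$. Therefore
$$\delta\cdot G\ge\beta R/3-4\kappa r,\qquad\|G\|\le1.\tag{5}$$

*Estimation.* Fact 3.1(a) gives $\mu\ge\kappa\epsilon/2$. Thus $W\mu\ge\kappa K\Lambda/2$ and $W\Delta/\mu\le4/(\kappa K)$.

By (1), $\mathbf E(\bar y_{t+i}-\bar y_t)^2\le4W\Delta$ for $i\le W$. Cauchy–Schwarz then gives $\|\mathbf E\hat G-G\|\le\sqrt{4W\Delta/\mu}$.

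For a unit vector $e$, the $k$th absolute moment of $y(e\cdot\xi)\mathbb 1_B$ is at most $\mu C^kk!$. Bernstein's inequality and a $1/2$-net of size $5^{d+1}$ show that, with probability $1-e^{-2\Lambda}$,
$$\|\hat G-\mathbf E\hat G\|=O\Big(\sqrt{\Lambda/(W\mu)}+\Lambda/(W\mu)\Big).$$
For $K$ large, we obtain $\|\hat G-G\|\le\kappa$. In particular $\|\hat G\|\le2$, so $|\theta'-\theta|\le2\lambda r$.

*The step.* Since $\tilde v-v$ is orthogonal to $v$, we have $\|\tilde v\|\ge1$. Normalizing $\tilde v$ is then projection onto the unit ball, which does not increase its distance to $v_t$. By (5),
$$\|w'-w_t\|^2\le R^2-2\lambda r(\beta R/3-5\kappa r)+4\lambda^2r^2.$$
The right side is convex in $R\in[0,r]$. Its values at the endpoints are $0.015\beta^2r^2$ and $(1-\frac{11}{600}\beta^2)r^2$. So $\|w'-w_t\|\le(1-2\zeta)r$.

*The drift.* By (1), $\Pr[h_t\ne h_{t+W}]\le2r\varphi(\theta)/(\beta K)$. Facts 3.1(a) and (c), applied at $w_t$, give
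$$\min\{\|w_{t+W}-w_t\|,\ 1/(2\tau(\theta))\}=O(r/K).$$
For $K$ large the right side is at most $\zeta r<1/(2\tau(\theta))$. Hence $\|w_{t+W}-w_t\|\le\zeta r$, and the triangle inequality finishes the proof. ∎

### C.3 Proof of Theorem 1.2

Consider an execution of step 1 that ends in round $t$. For a unit vector $e$, truncating $e\cdot x$ at $\sqrt L$ and using (1) gives
$$|\mathbf E[(\bar y_s-\bar y_t)\,e\cdot x]|=O(W_1\Delta\sqrt L)\qquad\text{for }|s-t|\le W_1.$$
The vectors $y(x,1)$ are $O(1)$-sub-Gaussian, so the sampling error is $O(\sqrt{\Lambda/W_1})$ with probability $1-e^{-2\Lambda}$. Thus $\hat c$ and $\hat c_0$ are within $\chi$ of the values in (2).

By a union bound, with probability $1-e^{-d}$ this holds in every execution, and Lemma 3.2 holds in every epoch that starts from a lock. Assume this event.

*If step 2 applies.* Then $\varphi(\theta_t)=O(\chi\sqrt L)$, and so $p_t=O(\chi\sqrt L)$. The constant hypothesis $\mathrm{sign}(\hat c_0)$ has excess error at most $p_t+\chi$.

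*If step 3 applies.* Then $\varphi(\theta_t)\ge K_2\chi\sqrt L/4\ge\Delta$, and hence $\tau(\theta_t)\le\sqrt L$. By (2),
$$\|v-v_t\|=O(\chi/\varphi(\theta_t)),\qquad|\psi(\theta)-\psi(\theta_t)|=O(\chi/\varphi(\theta_t)^2).$$
For every $s$, we have $\varphi(s)\psi'(s)=\varphi(s)+s(\Phi(s)-\frac12)\ge\varphi(0)$. So $\psi'=\Omega(1/\varphi(\theta_t))$ within distance $1/\tau(\theta_t)$ of $\theta_t$.

Since $\chi/\varphi(\theta_t)\le4/(K_2\tau(\theta_t))$, monotonicity of $\psi$ yields $|\theta-\theta_t|=O(\chi/\varphi(\theta_t))$. A large $K_1$ now ensures $\|w-w_t\|\le r$ and $r\varphi(\theta)\ge\epsilon$. A larger $K_2$ ensures $r\tau(\theta)\le2\kappa$. So Track starts from a lock.

*Item 1.* By Lemma 3.3, the excess error is $O(\chi)$ while Track runs. During step 1, the excess error of the retained hypothesis grows by at most $2W_1\Delta$. It is therefore $O(\chi\sqrt L)=O((d\Delta)^{1/3}L)$ in every round after $W_1$.

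*Item 2.* By (1), the minority mass stays above $p_s/2$ for $W_1$ rounds after $s$. So if Track is not running at time $s$, the current execution of step 1 leads to step 3. By Lemma 3.3, the lock is not lost up to round $t$, and $r\varphi(\theta)=\epsilon$ after $O(L)$ epochs. Since $W\le W_1$, the claim follows. ∎

### C.4 Proof of Theorem 3.4

Take $\Lambda=CdL$. Call a halfspace *good* if its current disagreement with the target is at most $A\epsilon$, where $A$ is the constant in Lemma 3.3(1). The algorithm keeps an incumbent halfspace and repeats the following phase.

1. Draw a challenger uniformly from $\mathbb S^{d-1}\times[-\sqrt L,\sqrt L]$.
2. Predict with the incumbent for $W$ rounds. Let $w=(v,\theta)$ be whichever of the two halfspaces makes fewer mistakes on them.
3. Set $r=A''\epsilon/\varphi(\theta)$. If $r\tau(\theta)\le2\kappa$, run Track for $J$ epochs, stopping early if it reports "lost". The last halfspace used by Track, or $w$ if Track was not run, becomes the incumbent.

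Suppose one candidate is good and the other has disagreement $\rho\ge A'\epsilon$, for a large constant $A'$. In each round of step 2, their loss difference has mean at least $\beta\rho/2$ and variance at most $2\rho$. By Bernstein's inequality, the worse one wins with probability at most $e^{-2\Lambda}$.

So if either candidate is good, the winner has disagreement $O(\epsilon)$. Fact 3.1 and the lower bound on $p_t$ then make $(w,r)$ a lock, for a suitable constant $A''$. By Lemma 3.3, a suitable constant $J$ makes the new incumbent good. The phase fails with probability at most $f=(J+1)e^{-2\Lambda}$. If it starts with a good incumbent and does not fail, all its predictions have excess error $O(\epsilon)$.

With probability at least $\omega=\Delta^{O(d)}$, the challenger lies within distance $\Delta$ of $w_t$ and is good. Choose the constant in $\Lambda$ so that $f\le\omega/100$. The probability $P_k$ that the $k$th incumbent is not good satisfies $P_{k+1}\le(1-\omega)P_k+f$. Hence $P_k\le1/50$ for $k\ge6/\omega$. We give all phases the same length $(J+1)W$ by idling when Track stops early or is skipped. The theorem follows. ∎

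### C.5 Proof of Theorem 3.5

We describe one phase, starting at $t=t_j$. Its input is a classifier $h$ with $\mathrm{dis}_t(h)\le\epsilon_j$, where $\epsilon_j\ge\sqrt{\ell\Delta}/\gamma$. The algorithm predicts with $h$ throughout the phase. Each probabilistic claim below fails with probability at most $e^{-10\ell}$, so a union bound covers all phases.

Couple the example of round $t+i$ with a draw from $D_t$, independently over $i$, so that they differ with probability at most $i\Delta$. Let $n_0=\lceil\sqrt{\ell/\Delta}\rceil$. For $n\ge n_0$, the Chernoff bound gives $O(n^2\Delta)$ mismatches among the first $3n$ rounds.

*Step 1: Find the contested points.* From the first $n_0$ points, form the convex set
$$\mathcal K=\Big\{u:\|u\|\le1,\ \frac1{n_0}\sum_i\max\{0,\gamma-h(x_i)\,u\cdot x_i\}\le C\epsilon_j\Big\}.$$
The loss of $w_t$ on a point is at most $2$, and it is zero unless there is a mismatch or $h$ errs. There are $O(n_0\epsilon_j)$ such points. So for $C$ large, $w_t$ satisfies the loss constraint with slack $\epsilon_j$. In particular, $\mathcal K$ contains a ball of radius $\Omega(\min\{1,\epsilon_j\})$, and we can optimize over it in polynomial time.

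Every $u\in\mathcal K$ has $h_t(x)\,u\cdot x\le\gamma/2$ on only an $O(\epsilon_j/\gamma)$ fraction of the coupled points. By Fact A.1, its halfspace has disagreement
$$O\big(\epsilon_j/\gamma+\ell/(\gamma^2n_0)\big)=O(\epsilon_j/\gamma).$$

Given $x$ and $\sigma=\pm1$, use a fixed deterministic solver to find $u\in\mathcal K$ maximizing $\sigma u\cdot x$ to within $\gamma/2$. Call $\sigma$ *plausible* if the value found is positive. Since $w_t\in\mathcal K$, the label $h_t(x)$ is plausible almost surely under $D_t$. Let $\mathcal R$ be the set of points where both labels are plausible. Then
$$\Pr_{D_t}[\mathcal R]\le M_t(C_0\epsilon_j/\gamma).$$

*Step 2: Measure them.* Let $\hat M$ be twice the fraction of the next $n_0$ points that lie in $\mathcal R$, plus $C\sqrt{\ell\Delta}$. By the Chernoff bound and the coupling,
$$\Pr_{D_t}[\mathcal R]\le\hat M=O\big(\max\{\Pr_{D_t}[\mathcal R],\sqrt{\ell\Delta}\}\big).$$
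Set $n=\lceil(\ell\hat M/\Delta^2)^{1/3}\rceil$. Then $n\ge n_0$, $n\Delta=O(\hat M)$ and $\sqrt{n\hat M\ell}\le n^2\Delta$.

*Step 3: Learn on $\mathcal R$.* On the next $n$ examples, run projected online gradient descent over the unit ball, with step size $(n\hat M)^{-1/2}$ and gradients
$$g_i=\mathbb 1_{\mathcal R}(x_i)\big(\beta\,\mathrm{sign}(u_i\cdot x_i)-y_i\big)x_i.$$
Only $O(n\hat M)$ gradients are nonzero, and each has norm at most $2$. The standard regret bound gives $\sum_ig_i\cdot(u_i-w_t)=O(\sqrt{n\hat M})$.

Evaluate the same expressions on the coupled examples, keeping the iterates $u_i$. This changes the sum by $O(n^2\Delta)$. Each new term is bounded by $4$, has conditional second moment at most $16\hat M$, and has conditional mean
$$2\beta\,\mathbf E_{D_t}\big[\mathbb 1_{E_i}(|u_i\cdot x|+|w_t\cdot x|)\big]\ge2\beta\gamma\Pr_{D_t}[E_i],$$
where $E_i=\{x\in\mathcal R:\mathrm{sign}(u_i\cdot x)\ne h_t(x)\}$. Freedman's inequality bounds the total deviation by $O(\sqrt{n\hat M\ell}+\ell)=O(n^2\Delta)$. Hence
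$$\frac1n\sum_i\Pr_{D_t}[E_i]=O(n\Delta/\gamma).$$

*The new classifier.* On $\mathcal R$, take the majority vote of the iterates. Elsewhere output the plausible label, or $+1$ if there is none. Evaluating this classifier requires only $\mathcal K$ and the iterates. Its disagreement at time $t$ is $O(n\Delta/\gamma)$.

The phase lasts at most $3n$ rounds. Since the error of any classifier equals $\eta+\beta\,\mathrm{dis}$, its disagreement changes by at most $\Delta/\beta$ per round. Thus $\epsilon_{j+1}=Cn\Delta/\gamma$ is a valid bound at time $t_{j+1}$, and it satisfies (3). During the phase, the excess error of $h$ is at most $\epsilon_j+3n\Delta\le\epsilon_j+\epsilon_{j+1}$. ∎

## D Omitted Proofs from Section 4

### D.1 Proof of Lemma 4.2

*Drift.* By Fact 3.1, rotating a Gaussian halfspace of minority mass $\nu\ge\Delta$ through an angle $\alpha$ costs $O(\nu\sqrt L\,\alpha)$ in total variation. The choices of $m$ and $m'$ therefore handle Cold and Dip. The first three stages of Dip take at most $1/(2\Delta)+m'+p/\Delta+3<1/\Delta$ rounds.

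For Margin, apply Fact 3.1(b) at each endpoint of each interval. The cluster contributes $O(p\sqrt L\,\alpha)$, the anchors $O(a\alpha/g)$, and the bulk $O(\Delta\alpha)$. The sum is $O(p\sqrt L\,\alpha)$. Replacement, normalization and label noise do not increase total variation.

*Margin.* Every point has $|v\cdot x-\theta|\ge g$ and $\|x\|^2\le2d$. After normalizing $(x,1)$ and $(v,-\theta)$, the margin is $\Omega(1/(d\sqrt L))$.

*Contested mass.* Write $x=sv+z$ with $z\perp v$. Any halfspace has the form $\mathrm{sign}(k(s-\theta)+b\cdot z+b_0)$ with $b\perp v$. Suppose its disagreement is at most $a/10$. Anchors are replaced with probability at most $0.01$, so before replacement it errs on at most a $0.11$ fraction of them.

For fixed $z$, it errs on at least half the anchors if $k\le0$ or $|b\cdot z+b_0|>2gk$. So we may normalize $k=1$, and then
$$\Pr_z[|b\cdot z+b_0|\le2g]\ge0.78.$$
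Since $b\cdot z$ is a centered Gaussian, this forces $|b_0|\le2g$ and $\|b\|\le3g$. Hence $|b\cdot z+b_0|\le2g+3g\sqrt{2d}<1$ on the whole support. The halfspace is thus correct whenever $|s-\theta|\ge2$, and only anchors can be contested. ∎

### D.2 Proof of Lemma 4.3

Let $n=d-1$. In both parts we bound $Z(u)=\langle F,\Psi_u\rangle$, where
$$\langle\Psi_u,\Psi_{u'}\rangle=\sum_{j\ge1}a_j\rho^j=:a_1\rho+\Gamma(\rho),\qquad\rho=u\cdot u',\quad a_j\ge0,\quad\sum_ja_j\le\nu.$$
In (a), $\Psi_u=\mathbb 1_I(u\cdot x)-\nu$. In (b), $\Psi_u$ is the indicator minus its conditional expectation given $x_1$. That conditional expectation does not depend on $u$, and its inner product with $F$ is $z_0$. In both cases the displayed formula follows by expanding in Hermite polynomials of $u\cdot x$.

By duality, $\|Z\|_q=\mathbf E[A(u)Z(u)]$ for some $A$ with $\|A\|_{q/(q-1)}=1$. For independent $u,u'$, Cauchy–Schwarz gives
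$$\|Z\|_q^2\le\|F\|^2\,\mathbf E\big[A(u)A(u')(a_1\rho+\Gamma(\rho))\big].$$
Every unit vector $e$ satisfies $\|e\cdot u\|_q^2\le q/n$. By Hölder's inequality, $\mathbf E[A(u)A(u')\rho]=\|\mathbf E[A(u)u]\|^2\le q/n$. Applying Hölder's inequality on the product space to the other term yields
$$\|Z\|_q^2\le\|F\|^2\big(a_1q/n+\|\Gamma(\rho)\|_q\big).\tag{6}$$
We also have $\|\rho^2\|_q\le2q/n$.

For (b), substitute $a_1\le\nu$ and $|\Gamma(\rho)|\le\nu\rho^2$ into (6).

For (a), Fact A.2 and $\nu\ge e^{-L}$ give $\sum_ja_jL^{-j}\le e^2\nu^2$. Therefore $a_1\le e^2\nu^2L$, and
$$|\Gamma(\rho)|\le e^2\nu^2L^2\rho^2+\nu\,\mathbb 1\{|\rho|>1/L\}.$$
The last event has probability at most $2e^{-n/(2L^2)}$. Put $X=n/(qL^2)$, so that $X\ge4L$. The $q$-norm of the last term is then at most
$$2\nu e^{-X/2}\le2\nu e^{-L}e^{-X/4}\le8\nu^2/X.$$
Hence $\|\Gamma(\rho)\|_q=O(\nu^2L^2q/n)$, and (6) proves (a). ∎

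### D.3 Proof of Corollary 1.4

Take $Q=2\lceil L^2/2\rceil$ and $p=p_{\rm high}$. In both settings, we put a prefix of $\lfloor1/\Delta\rfloor$ rounds with fixed direction $u_1$ before a hard instance. A learner that ignores the prefix has oracle access to exactly that instance, so Theorem 4.1 gives excess error at least $p/6$.

*Gaussian setting.* In the prefix, the positive mass starts at $1/2$, falls to $p$ at rate $\Delta$, and stays there. Cold follows. For $L^6\le d\le\Delta^{-0.9}$, we have $p=\tilde\Theta((d\Delta)^{1/3})\ge C\sqrt{d\Delta}$ and $CLW_1\le1/\Delta$. Theorem 1.2 with $s=1$ gives the upper bound.

*Margin setting.* Take $d=\lceil L^6\rceil$, so that $p/6\ge\Delta^{1/3}$ for small $\Delta$. Let $a=C\sqrt{\ell\Delta}/\gamma^3$. Then $a=\tilde O(\sqrt\Delta)\le pg$. In the prefix, the anchor mass $a_t$ starts at $1/4$, falls to $a$ at rate $\Delta$, and stays there. Margin follows.

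We claim that the learner of Theorem 3.5 satisfies
$$\epsilon_j\le\frac{\gamma a_{t_j}}{10C_0}\qquad\text{for all }j\ge1.$$
For $j=1$, this holds because $\epsilon_1=\tilde O(\Delta^{1/3})$ and $a_{t_1}\ge1/8$. If it holds for $j$, then Lemma 4.2 and (3) give
$$\epsilon_{j+1}\le\frac{C_0}\gamma(\ell\Delta a_{t_j})^{1/3}\le\frac{\gamma a_{t_j}}{20C_0},$$
where the last step uses $a_{t_j}\ge a$. During the phase, the anchor mass falls by at most $\epsilon_{j+1}\le a_{t_j}/2$. This proves the claim for $j+1$.

Every phase is shorter than $1/\Delta$, so the phase containing round $T$ begins after the prefix. Its excess error is therefore $O(\gamma a)=\tilde O(\sqrt\Delta)$. ∎
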